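# Two optimization problems suffice for finite-sample assessment of solution quality in Lipschitz stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single- and two-replication confidence intervals on the optimality gap of a stochastic program are inexpensive, but their coverage can be far below the nominal level. We consider problems with a compact feasible set in $\mathbb R^d$ and costs that are Lipschitz in the decision, given a bound on a moment of order $p>2$ of the Lipschitz modulus. We show that solving one sampled problem twice, with opposite random linear terms added, gives coverage at least $1-\alpha$ for every sample size $n\ge2$ and every $\alpha\le1/2$. If the optimum is unique and satisfies a polynomial growth condition, the interval differs from the single replication interval by $o_P(n^{-1/2})$.

We then prove lower bounds for black-box procedures that are valid for all Lipschitz, possibly nonconvex, costs. For small $\alpha$ and $d$ at least logarithmic in $n/\alpha$, the width on a quadratic problem must be of order $n^{-1/2}$ when one problem is solved, and of order $\min\{n^{-1/2},\alpha^{-2/(k-1)}d/n\}$ when $k\ge2$ are solved. These rates are attained up to a factor of order $k^2\log(1/\alpha)$.

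Finally, we remove the need for a known moment bound when the cost is finite and separately convex and the random vector has independent components with known distributions.

## 1. Introduction

The problem studied in this paper is

$$z^*=\min_{x\in X}Ef(x,\tilde\xi),\tag{SP}$$

where $X\subseteq\mathbb R^d$ and $\tilde\xi$ is a random vector that can be sampled. A leading case is the two-stage program with

$$f(x,\tilde\xi)=cx+\min\{qy:\ Wy=\tilde h-\tilde Tx,\ y\ge0\},\tag{1}$$

possibly with integer restrictions on $x$. We are given a candidate solution $\hat x\in X$ and seek a confidence interval (CI) $[0,U]$ on its optimality gap $\mu_{\hat x}=Ef(\hat x,\tilde\xi)-z^*$.

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm, with the convention $1/\infty=0$. We assume:

**(A1)** $X$ is compact, a number $r>0$ is known with $|x-\hat x|\le r$ on $X$, and $f(x,\tilde\xi)$ is integrable for each $x\in X$.

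**(A2)** With probability one, $|f(x,\tilde\xi)-f(x',\tilde\xi)|\le\Lambda(\tilde\xi)|x-x'|$ for all $x,x'\in X$, where $\|\Lambda(\tilde\xi)\|_p\le L$ for known $L<\infty$ and $p\in(2,\infty]$.

Neither $X$ nor $f$ needs to be convex. In Section 5 we replace (A2) by a structural assumption that involves no constants.

Given independent and identically distributed (i.i.d.) observations $\tilde\xi^1,\dots,\tilde\xi^n$, let $\bar f_n(x)=\frac1n\sum_if(x,\tilde\xi^i)$. The sampled problem is

$$z_n^*=\min_{x\in X}\bar f_n(x),\tag{SP$_n$}$$

and $x_n^*$ denotes one of its optimal solutions. The cost of assessing $\hat x$ is usually dominated by solving such problems.

Bayraksan and Morton [4] showed that a single sampled problem gives an asymptotically valid CI. They also showed that, at any fixed sample size, the coverage of their one-, two- and three-replication procedures can fall to about $1/2$, $3/4$ and $7/8$. This raises the question of how many optimization problems are needed for guaranteed coverage, and how much width the guarantee costs. Their example suggests that the number must grow like $\log_2(1/\alpha)$. We show that two suffice at every level if we may change the linear part of the objective, which in (1) means changing only $c$.

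Section 2 reviews earlier procedures. Section 3 presents the new procedure and establishes its coverage and width. Section 4 gives lower bounds for all black-box procedures that solve $k$ problems. Section 5 shows how to do without the constant $L$, and Section 6 concludes.

## 2. Replication procedures

Let $G_n(\hat x)=\bar f_n(\hat x)-z_n^*$. Let $s_n^2(x)$ be the sample variance, with divisor $n-1$, of the differences $f(\hat x,\tilde\xi^i)-f(x,\tilde\xi^i)$, and let $z_\alpha$ be the $1-\alpha$ quantile of the standard normal.

The multiple replications procedure of Mak, Morton and Wood [20] forms a Student interval from independent copies of $G_n(\hat x)$, typically thirty. The single replication procedure (SRP) of [4] reports the upper limit

$$S_n(\kappa)=G_n(\hat x)+\kappa\,s_n(x_n^*)/\sqrt n,$$

where $\kappa$ is $z_\alpha$ or the corresponding Student quantile.

The SRP uses the variance at $x_n^*$, whereas coverage depends on the variance at an optimal solution $x^*$ of (SP). These can be very different when $x^*$ is almost, but not quite, optimal for (SP$_n$). In particular, the CI collapses to a point whenever $x_n^*=\hat x$. One could guard against this by minimizing $\bar f_n(x)-\kappa s_n(x)/\sqrt n$ over $X$. That problem is generally nonconvex even for (1), and it does not decompose by scenario. We will bound its value using two ordinary sampled problems.

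Earlier work obtains either variance-adapted widths or finite-sample guarantees. Empirical likelihood [7], bagging [14, 24] and subsampling [12] adapt to the variability of the problem, and their coverage statements are asymptotic. The bounds of Lan, Nemirovski and Shapiro [15] and of Guigues, Juditsky and Nemirovski [8] hold in finite samples for convex problems, but their leading terms are set by a priori constants. The convex hull method [13] uses a number of independent estimates that is logarithmic in $1/\alpha$. For the mean of a single bounded variable, finite-sample coverage is known to be compatible with the normal-theory width [1, 23], and Lemma 1 below is a simple version of that fact.

Our use of perturbed objectives also has precedents. Mangasarian [21] characterizes uniqueness in linear programming through cost perturbations. Brieden et al. [6] approximate the diameter of a convex body by optimizing in selected directions. Wainwright [28] bounds the excess risk of a regression method by refitting it to perturbed data.

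## 3. Tilted procedure

Fix $n\ge2$. Call a pair $(\kappa,\varepsilon)$ of nonnegative numbers *admissible at level* $\beta$ if

$$P\left(EY\le\bar Y+\kappa s/\sqrt n+\varepsilon\right)\ge1-\beta$$

whenever $\bar Y$ and $s^2$ are the sample mean and variance of $n$ i.i.d. copies of a variable $Y$ with $\|Y\|_p\le Lr$.

We state the tilted procedure for any number $k\ge2$ of optimization problems. The main case is $k=2$, in which $\gamma_2=-\gamma_1$.

**TkP:**

*Input:* Values $\alpha\in(0,1/2]$ and $\delta\in(0,\alpha/2)$, integers $n,k\ge2$, a pair $(\kappa,\varepsilon)$ admissible at level $\alpha-2\delta$, and $\hat x\in X$.

*Output:* A $(1-\alpha)$-level CI on $\mu_{\hat x}$.

1. Draw i.i.d. observations $\tilde\xi^1,\dots,\tilde\xi^n$.
2. Set $a=\kappa L\delta^{-1/p}\sqrt{2/n}$ and $t=ka\,\delta^{-1/(k-1)}$. Independently draw i.i.d. standard normal vectors $Z_1,\dots,Z_k$ in $\mathbb R^d$, with average $\bar Z$, and set $\gamma_j=t(Z_j-\bar Z)$.
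3. For $j=1,\dots,k$, solve $v_j=\min_{x\in X}\{\bar f_n(x)+\gamma_j\cdot x\}$ to obtain $x_n^j$.
4. Output $[0,U_n]$, where

$$U_n=\bar f_n(\hat x)+\bar f_n(x_n^1)-\frac2k\sum_{j=1}^kv_j+\frac{\kappa s_n(x_n^1)}{\sqrt n}+\varepsilon.\tag{2}$$

Because $\sum_j\gamma_j=0$, the average of the $v_j$ is at most $z_n^*$, so $U_n\ge0$. Before proving validity, we supply admissible pairs and state the property of the tilts on which the procedure rests.

**Lemma 1.** *The following pairs are admissible at level $\alpha-2\delta$.*

*(i) For $\delta\le\alpha/6$: $\ \kappa=z_{\alpha-5\delta}$ and $\varepsilon=2Lr\,\delta^{-2}n^{1/p-1}$.*

*(ii) For $p=\infty$ and $\delta=\alpha/3$: $\ \kappa=\sqrt{2\log(6/\alpha)}$ and $\varepsilon=10Lr\log(6/\alpha)/n$.*

*Proof.* Part (ii) follows from the empirical Bernstein inequality [22, Theorem 4]. For variables in an interval of length $b$, it states that, with probability at least $1-\beta$,

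$$EY\le\bar Y+s\sqrt{\frac{2\log(2/\beta)}{n}}+\frac{7b\log(2/\beta)}{3(n-1)}.$$

Take $b=2Lr$ and $\beta=\alpha/3$.

For (i), we may assume $L>0$. Put $\tau=Lr(n/\delta)^{1/p}$, and let $T$ be $Y$ clipped to $[-\tau,\tau]$, with variance $\sigma^2$. By Markov's inequality, some observation is clipped with probability at most $\delta$. Also,

$$EY-ET\le E\big[|Y|;|Y|>\tau\big]\le\delta\tau/n.$$

If $\sigma<\tau/(\delta\sqrt n)$, Chebyshev's inequality gives $ET\le\bar T+\tau\delta^{-3/2}/n$ except with probability $\delta$.

Otherwise, the Berry–Esseen theorem, whose constant is below $1/2$ [25], bounds the normal approximation error by $\tau/(\sigma\sqrt n)\le\delta$. Hence $ET\le\bar T+\kappa\sigma/\sqrt n$ except with probability $\alpha-4\delta$. By [22, Theorem 10], except with probability $\delta$, the value $\sigma$ exceeds the sample standard deviation of the clipped observations by at most $2\tau\sqrt{2\log(1/\delta)/(n-1)}$. Since $\kappa\le\sqrt{2\log(1/\delta)}$, substituting the sample standard deviation costs at most

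$$4\sqrt2\,\tau\log(1/\delta)/n\le1.4\,\tau\delta^{-3/2}/n.$$

In either case the failure probabilities sum to at most $\alpha-2\delta$, and the additive terms sum to at most $2\tau\delta^{-3/2}/n\le\varepsilon$. □

**Lemma 2.** *Conditionally on the observations, with probability at least $1-\delta$,*

$$\frac2k\sum_{j=1}^kv_j\le\bar f_n(x)+\bar f_n(x')-a|x-x'|\qquad\text{for all }x,x'\in X.\tag{3}$$

*Proof.* Let $(y,y')$ minimize the right-hand side over $X\times X$. This pair does not depend on the tilts, and it suffices to verify (3) for it. The case $y=y'$ follows from $\sum_j\gamma_j=0$, so assume $y\ne y'$.

For any $\theta_j\in[0,1]$,

$$v_j\le\theta_j\big(\bar f_n(y)+\gamma_j\cdot y\big)+(1-\theta_j)\big(\bar f_n(y')+\gamma_j\cdot y'\big).$$

Take $\theta_j=1$ at the index minimizing $Z_j\cdot(y-y')$, $\theta_j=0$ at the index maximizing it, and $\theta_j=1/2$ elsewhere. Summing over $j$ and using $\sum_j\gamma_j=0$ gives

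$$\frac2k\sum_jv_j\le\bar f_n(y)+\bar f_n(y')-\frac tk\,R\,|y-y'|,$$

where $R$ is the range of the $k$ i.i.d. standard normals $Z_j\cdot(y-y')/|y-y'|$.

If $R\le u$, then for some index the other $k-1$ variables lie within distance $u$ above that one. Thus $P(R\le u)\le k(u/\sqrt{2\pi})^{k-1}\le u^{k-1}$. Taking $u=\delta^{1/(k-1)}$ shows that $tR/k\ge a$ with probability at least $1-\delta$. □

Only one pair has to be examined, so (3) holds on all of $X\times X$ with no union bound over $X$. We can therefore apply it to the unknown point $x^*$ together with a point that depends on the tilts.

**Theorem 1.** *Assume (A1)–(A2). For every $n\ge2$, $k\ge2$ and $\alpha\in(0,1/2]$, the TkP satisfies*

$$P(\mu_{\hat x}\le U_n)\ge1-\alpha.$$

*This remains true if in (2) each $v_j$ is replaced by a lower bound on it and $x_n^1$ is replaced by any data-dependent point of $X$.*

*Proof.* Let $x^*$ solve (SP). The variable $f(\hat x,\tilde\xi)-f(x^*,\tilde\xi)$ has mean $\mu_{\hat x}$ and $L^p$ norm at most $Lr$. Hence, except with probability $\alpha-2\delta$,

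$$\mu_{\hat x}\le\bar f_n(\hat x)-\bar f_n(x^*)+\kappa s_n(x^*)/\sqrt n+\varepsilon.\tag{4}$$

Let $M_n^2=\frac1{n-1}\sum_i\Lambda(\tilde\xi^i)^2$. The sample standard deviation is a seminorm of the data, so

$$|s_n(x)-s_n(x')|\le M_n|x-x'|.\tag{5}$$

Minkowski's inequality in $L^{p/2}$ gives $\|M_n\|_p\le\sqrt2L$. Therefore $\kappa M_n/\sqrt n\le a$ except with probability $\delta$.

When this bound, (3) and (4) all hold, every $x'\in X$ satisfies

$$\begin{aligned}\mu_{\hat x}&\le\bar f_n(\hat x)-\bar f_n(x^*)+a|x^*-x'|+\kappa s_n(x')/\sqrt n+\varepsilon\\&\le\bar f_n(\hat x)+\bar f_n(x')-\frac2k\sum_jv_j+\kappa s_n(x')/\sqrt n+\varepsilon.\end{aligned}$$

The three failure probabilities sum to at most $\alpha$. □

The last sentence of the theorem allows the problems to be solved approximately, as proposed in [4, Section 6.1].

*Example 1.* In the counterexample of [4], $f(x,\tilde\xi)=\tilde\xi x$, $X=[-1,1]$, $\hat x=1$, and $E\tilde\xi$ is small and positive. The SRP reports zero whenever the sample mean $\bar\xi$ is negative. For $k=2$ we have $v_1+v_2=-2\max\{|\bar\xi|,|\gamma_1|\}$, so $U_n\ge2(|\gamma_1|-|\bar\xi|)_+$. When $|\bar\xi|<|\gamma_1|$, one of the two tilted problems finds $x=-1$, whatever the sign of $\gamma_1$. □

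We next show that the guarantee costs nothing to first order on well-posed problems.

**Theorem 2.** *Assume (A1)–(A2), and fix $k\ge2$ and $\alpha\in(0,1/2]$.*

*(i) Suppose (SP) has a unique optimal solution $x^*$. With fixed $\delta$ and the pair of Lemma 1(i),*

$$U_n=S_n(z_{\alpha-5\delta})+o_P(n^{-1/2}).$$

*(ii) Suppose $Ef(x,\tilde\xi)-z^*\ge c|x-x^*|^g$ on $X$ for some $c,g>0$. With $\delta=\min\{\alpha/6,1/\log n\}$ and the pair of Lemma 1(i),*

$$U_n=S_n(z_\alpha)+o_P(n^{-1/2}).$$

*(iii) Suppose $p=\infty$. For any sample such that $\bar f_n(x)\ge z_n^*+\frac\lambda2|x-x_n^*|^2$ on $X$, with $\lambda>0$, the expectation over the tilts satisfies*

$$E\big[U_n\mid\tilde\xi^1,\dots,\tilde\xi^n\big]\le S_n(\kappa)+\varepsilon+8k^2\kappa^2\,\delta^{-2/(k-1)}\,\frac{dL^2}{\lambda n}.$$

*Proof.* Since $\sum_j\gamma_j=0$,

$$\begin{aligned}U_n-S_n(\kappa)-\varepsilon={}&\big[\bar f_n(x_n^1)-z_n^*\big]+\frac2k\sum_j\big[z_n^*+\gamma_j\cdot x_n^*-v_j\big]\\&+\frac{\kappa}{\sqrt n}\big[s_n(x_n^1)-s_n(x_n^*)\big].\end{aligned}\tag{6}$$

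Let $\rho_n=\max_j|x_n^j-x_n^*|$. Optimality of $x_n^j$ and $x_n^*$ puts the first bracket in $[0,|\gamma_1||x_n^1-x_n^*|]$ and the $j$th bracket of the sum in $[0,|\gamma_j|\rho_n]$. Together with (5), this gives

$$|U_n-S_n(\kappa)-\varepsilon|\le\Big(3\max_j|\gamma_j|+\kappa M_n/\sqrt n\Big)\rho_n.\tag{7}$$

A Lipschitz family with a bounded Euclidean parameter set and square-integrable modulus is Donsker [27, Example 19.7]. Hence

$$\Delta_n=\sup_{x\in X}\big|\bar f_n(x)-\bar f_n(\hat x)-E[f(x,\tilde\xi)-f(\hat x,\tilde\xi)]\big|=O_P(n^{-1/2}).$$

The optimality gap of $x_n^*$ is at most $2\Delta_n$, and that of $x_n^j$ is at most $2\Delta_n+2r|\gamma_j|$.

In (i), $|\gamma_j|=O_P(n^{-1/2})$. Compactness, continuity and uniqueness then give $\rho_n=o_P(1)$. Because $\varepsilon=o(n^{-1/2})$, the claim follows from (7).

In (ii), $|\gamma_j|=O_P(n^{-1/2}\log^2n)$, so the growth condition gives $\rho_n=O_P(n^{-1/(3g)})$. Both $\varepsilon$ and the right-hand side of (7) are $o_P(n^{-1/2})$. Finally, $\kappa\to z_\alpha$ and $s_n(x_n^*)\le rM_n=O_P(1)$.

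In (iii), quadratic growth gives

$$|x_n^1-x_n^*|\le\frac{2|\gamma_1|}{\lambda},\qquad v_j\ge z_n^*+\gamma_j\cdot x_n^*-\frac{|\gamma_j|^2}{2\lambda}.$$

Also, $\kappa M_n/\sqrt n\le a$ with probability one. So (6) is at most

$$\frac1\lambda\Big(2|\gamma_1|^2+\frac1k\sum_j|\gamma_j|^2+2a|\gamma_1|\Big).$$

Since $E|\gamma_j|^2\le t^2d$ and $2a\le t$, its expectation is at most $4t^2d/\lambda$, which is the stated term. □

## 4. Number of optimization problems

Theorem 2(iii) contains the factors $d$ and $\delta^{-2/(k-1)}$, and the TkP is undefined for $k=1$. We now show that these features cannot be avoided.

An *$(N,k)$-procedure* knows $X$, $L$ and the distribution of $\tilde\xi$, and may be randomized and adaptive. It learns about $f$ in two ways:

- It may evaluate $f$ at up to $N$ points $(x,\xi)$.
- It may call a solver up to $k$ times. In each call it chooses at most $N$ scenarios $\xi^i$, probabilities $p_i$ and a vector $\gamma$. It receives the optimal value and an optimal solution of $\min_{x\in X}\{\sum_ip_if(x,\xi^i)+\gamma\cdot x\}$.

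This class includes the replication procedures of [4, 20], as well as bootstrap and subsampling procedures. It includes the TkP with $N=2n$.

Let $X=\{x:|x|\le r\}$, let $\hat x=0$, and let $\tilde\xi$ be uniform on $[0,1]$. We measure width on the problem

$$f_0(x,\xi)=\tfrac\lambda2|x|^2,\qquad 0<\lambda\le L/(4r).$$

The SRP reports zero on this problem, so any positive width is the price of guaranteed coverage. Bounding the width at one instance by requiring coverage at nearby instances follows the approach of Low [18].

**Theorem 3.** *Let $k\ge1$, $\alpha\le4^{1-k}/15$ and $d\ge8\log((N+1)/\alpha)$. Suppose an $(N,k)$-procedure has coverage at least $1-\alpha$ for every $f$ that is $L$-Lipschitz in $x$ and has $f(0,\cdot)=0$. Then, with probability at least $1/2$, its upper limit on $f_0$ satisfies*

$$U\ge c\,\min\left\{\frac{Lr}{\sqrt N},\ \alpha^{-2/(k-1)}\frac{dL^2}{\lambda N}\right\}.\tag{8}$$

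*Here $c>0$ is an absolute constant, and the second term is omitted when $k=1$. If $k=1$ and $f$ is evaluated only at $\hat x$ and at the solver's output, the condition on $d$ is unnecessary.*

*Proof.* We hide a better solution in a random direction and show that the procedure often fails to notice it.

*The alternative problem.* Set $\theta=1/(40\sqrt N)$. For $k\ge2$, set

$$s=4(15\alpha)^{1/(k-1)}\le1,\qquad\rho=\min\Big\{r,\frac{L\theta d}{100\lambda s^2}\Big\}.$$

For $k=1$, set $s=0$ and $\rho=r$. Put $A=L\rho/32$.

Let $\omega$ be uniform on the unit sphere. Divide $[0,1]$ into $J$ equal intervals. Let $\eta(\cdot)$ be constant on each interval, with i.i.d. values that are uniform on $[-1-\theta,1-\theta]$ and independent of $\omega$. Define

$$f(x,\xi)=f_0(x,\xi)+b(x)\Big(A\eta(\xi)-\frac{\lambda\rho^2}2\Big),\qquad b(x)=\Big(1-\frac{4|x-\rho\omega|}{\rho}\Big)_+.$$

Because $|\eta|\le2$, the Lipschitz constant of $f$ in $x$ is at most $\lambda r+L/4+2\lambda\rho\le L$. Also, $f(0,\cdot)=0$ and $f(\rho\omega,\xi)=A\eta(\xi)$. By the law of large numbers, $\mu_{\hat x}\ge A\theta/2$ with probability tending to one as $J\to\infty$.

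*When the alternative goes unnoticed.* Fix the procedure's internal randomness and run it on $f_0$. This determines its evaluation points and its solver calls, of which we may assume there are exactly $k$. Let $y_j$ be the unique solution of call $j$, and write $y_j=|y_j|e_j$ with $|e_j|=1$. Let $\bar\eta_j$ be the weighted average of $\eta$ over the scenarios of that call.

Let $\mathcal E$ be the event that:

(a) $\bar\eta_j\ge\theta$ for all $j$;

(b) $\omega\cdot e_j\le2s/\sqrt d$ for all $j$;

(c) $b$ vanishes at every evaluation point.

We claim that on $\mathcal E$ the run on $f$ is identical to the run on $f_0$. By (c), the evaluations agree. Consider call $j$ and let $D=|\rho\omega-y_j|$. By (b),

$$D^2\ge\rho^2-4s\rho|y_j|/\sqrt d+|y_j|^2\ge\rho^2(1-4s^2/d).$$

Since either $d\ge16$ or $s=0$, it follows that $D\ge\rho/2$, and so $b(y_j)=0$. The choice of $\rho$ also gives $\lambda D^2/2>\lambda\rho^2/2-A\theta$.

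If $b(x)>0$, then $|x-\rho\omega|=(1-b(x))\rho/4$. Therefore

$$|x-y_j|^2\ge D^2-(1-b(x))\rho D/2\ge b(x)D^2.$$

By strong convexity, the objective of call $j$ under $f_0$ exceeds its minimum at such an $x$ by at least

$$\tfrac\lambda2|x-y_j|^2>b(x)\big(\lambda\rho^2/2-A\bar\eta_j\big).$$

The right-hand side is exactly the amount by which $f$ lowers that objective at $x$. Thus $y_j$ remains the unique solution, with the same value. This proves the claim.

*The probability of $\mathcal E$.* The variable $\bar\eta_j+\theta$ is a weighted average of at most $N$ independent uniforms on $[-1,1]$. It is symmetric and log-concave, with variance at least $1/(3N)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [17, Lemma 5.5]. Hence

$$P(\bar\eta_j\ge\theta)\ge\tfrac12-2\theta\sqrt{3N}\ge\tfrac25.$$

Increasing events of independent variables are positively correlated [9], so (a) has probability at least $(2/5)^k$.

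Write $\omega=Z/|Z|$ with $Z$ standard normal. Šidák's inequality [26] bounds the Gaussian measure of an intersection of symmetric slabs below by the product of their measures. Combining it with symmetry gives

$$P\big(|Z\cdot e_j|\le s\text{ for }j<k,\ \ Z\cdot e_k\le0\big)\ge\tfrac12(2s/3)^{k-1},$$

where the right-hand side means $1/2$ if $k=1$. This event implies (b) unless $|Z|<\sqrt d/2$, which has probability at most $e^{-d/8}$ by Chernoff's bound.

If $b(x)>0$, then $x\neq0$ and $\omega\cdot x\ge|x|/2$. For fixed $x$, this has probability at most $e^{-d/8}$ by the spherical cap bound [3, Lemma 2.2]. Since (a) is independent of (b) and (c),

$$P(\mathcal E)\ge\tfrac15(4s/15)^{k-1}-(N+1)e^{-d/8}\ge3\alpha-\alpha=2\alpha.$$

*Conclusion.* Let $\pi$ be the probability that $U<A\theta/2$ on $f_0$. Averaging the coverage requirement over $(\omega,\eta)$ and letting $J\to\infty$ gives $2\alpha\pi\le\alpha$. So $U\ge A\theta/2=L\rho\theta/64$ with probability at least $1/2$. This yields (8), because $s^2\le3600\,\alpha^{2/(k-1)}$ for $k\ge2$.

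Under the restriction in the last sentence of the theorem, (b) implies (c) and has probability at least $1/2$ in every dimension. Then $P(\mathcal E)\ge1/5\ge2\alpha$, and the same conclusion follows. □

Both terms of (8) are nearly attained. By Hoeffding's inequality, $G_n(\hat x)+Lr\sqrt{2\log(1/\alpha)/n}$ is a valid upper limit that uses one solve. For $k\ge2$, Theorem 2(iii) with the pair of Lemma 1(ii) gives, on $f_0$,

$$EU_n\le150\,k^2\log(6/\alpha)\;\alpha^{-2/(k-1)}\frac{dL^2}{\lambda n}.$$

Under the conditions of Theorem 3, the rate (8) is therefore sharp up to a factor of order $k^2\log(1/\alpha)$. The second optimization problem changes the order in $n$. Further problems improve only the dependence on $\alpha$.

## 5. Removing the moment bound

A useful finite-sample bound on a mean requires some restriction on the integrand [2]. Guaranteed Monte Carlo methods usually take this restriction to be numerical, such as a bound on kurtosis [10]. In this section we replace (A2) by a qualitative condition:

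**(A3)** The vector $\tilde\xi\in\mathbb R^m$ has independent, integrable components with known distributions, centered so that $E\tilde\xi=0$. The function $f$ is finite on $\mathbb R^d\times\mathbb R^m$, convex in $x$ for each $\xi$, and convex in $\xi$ for each $x$.

The condition on $f$ holds for (1) when $W$ and $q$ are fixed, the recourse is complete and dual feasible, and $(\tilde h,\tilde T)$ is affine in $\tilde\xi$.

Convexity supplies a Lipschitz modulus that can be evaluated. Let $e_i$ now denote coordinate vectors, and let $c_1,\dots,c_{2d}$ be the points $\hat x\pm2r\sqrt d\,e_i$. Define

$$w(y)=\max_if(c_i,y)+f(\hat x,-y)-2f(\hat x,0),\qquad\Lambda(y)=\frac2r\max\{w(y),w(-y)\}.\tag{9}$$

The convex hull of the $c_i$ contains the ball of radius $2r$ about $\hat x$. On this ball, convexity in each argument gives $f(x,y)-f(\hat x,y)\le w(y)$. Reflecting $x$ through $\hat x$ gives $f(\hat x,y)-f(x,y)\le w(y)$. A convex function with oscillation at most $2w(y)$ on this ball is $2w(y)/r$-Lipschitz on the ball of radius $r$. So $\Lambda$ is a valid modulus, and it is even, convex and nonnegative.

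It remains to bound $E\varphi(\tilde\xi)$ for the convex function $\varphi=\Lambda^p$. The Edmundson–Madansky bound [19] needs bounded support and $2^m$ evaluations. Separable bounds in the style of [5], such as $\frac1m\sum_jE\varphi(m\tilde\xi_je_j)$, are cheap but can be too large by a factor $m^p$. The bound below avoids both difficulties.

### 5.1. A randomized bound based on dilated scenarios

Let $\zeta$ be the difference of two independent copies of $\tilde\xi$. Let $\zeta^1,\dots,\zeta^\nu$ be i.i.d. copies of $\zeta$, where $\nu=\lceil4\log(2/\delta)\rceil$. With $\mathcal D=\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$, define

$$\Gamma(\varphi)=8\sum_{u\in\mathcal D}2^{-u/4}\Big[\max_{l\le\nu}\varphi(u\zeta^l)+E\max_{j\le m}\varphi(u\zeta_je_j)\Big].$$

The expectation in brackets involves only the values of $\varphi$ on the coordinate axes, and the distribution function of that maximum is a product of one-dimensional distribution functions. If each component of $\tilde\xi$ takes at most $K$ values, computing $\Gamma$ requires at most $(\nu+mK^2)(1+\lceil\log_2m\rceil)$ evaluations of $\varphi$. For continuous components it requires one-dimensional integration, or any upper bound on the result.

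The next lemma refines the stopping-time argument of Hoffmann-Jørgensen [11]. We use Lévy's inequalities [16, Proposition 2.3]. For independent symmetric summands, they bound the tail probability of the largest partial sum, and that of the largest summand, by twice the tail probability of the full sum, in any seminorm.

**Lemma 3.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^m$ with $P(\|\zeta\|>q)\le1/4$, and let $V=\max\{q,\max_j\|\zeta_je_j\|\}$. Then*

$$P(\|\zeta\|>1)\le4\sum_{u\in\mathcal D}2^{-u/4}P(uV>1).$$

*Proof.* We first show that, for any index set $I$, any $s\ge0$ and any integer $l\ge0$,

$$P\Big(\Big\|\sum_{j\in I}\zeta_je_j\Big\|>l(q+s),\ \max_{j\in I}\|\zeta_je_j\|\le s\Big)\le2^{-l}.\tag{10}$$

Add the terms in order, starting a new block each time the sum of the current block exceeds $q$ in seminorm. Given the past, another block is completed with probability at most $2P(\|\zeta\|>q)\le1/2$. This is Lévy's inequality with the remaining indices of $I$ listed first. If all terms have seminorm at most $s$, each block has seminorm at most $q+s$. The event in (10) thus requires at least $l$ completed blocks, which proves (10).

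If $\|\zeta\|>1$, then $mV>1$, so there is a least $u\in\mathcal D$ with $uV>1$. Let $\mathcal E_u$ be the event that $\|\zeta\|>1$ and this least element is $u$. It suffices to show that

$$P(\mathcal E_u)\le4\cdot2^{-u/4}P(uV>1).$$

This is immediate for $u\le2$. For $u\ge4$, put $s=2/u$ and $l=u/4-1$. On $\mathcal E_u$ we have $V\le s$, so we may assume $q\le s$. Then $l(q+s)\le1-s$.

If $P(uV>1)\ge1/2$, then (10) gives $P(\mathcal E_u)\le2^{-l}\le2^{1-l}P(uV>1)$.

Otherwise $uq\le1$, and independence gives

$$\sum_jP(u\|\zeta_je_j\|>1)\le\frac{P(uV>1)}{P(uV\le1)}\le2P(uV>1).$$

On $\mathcal E_u$, some $j$ has $u\|\zeta_je_j\|>1$, while the other terms are each at most $s$ and have a sum exceeding $1-s$ in seminorm. Those terms are independent of $\zeta_j$. Applying (10) to them and summing over $j$ again gives $P(\mathcal E_u)\le2^{1-l}P(uV>1)$. Finally, $2^{1-l}=4\cdot2^{-u/4}$. □

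**Theorem 4.** *Let $\tilde\xi$ have independent mean-zero components, and let $\varphi:\mathbb R^m\to[0,\infty)$ be even and convex. Then*

$$P\big(E\varphi(\tilde\xi)\le\Gamma(\varphi)\big)\ge1-\delta\qquad\text{and}\qquad E\Gamma(\varphi)\le8(\nu+2)\sum_{u\in\mathcal D}2^{-u/4}E\varphi(u\zeta).$$

*Proof.* By Jensen's inequality, $E\varphi(\tilde\xi)\le E\varphi(\zeta)$. Since $\varphi(\zeta)\le\max_j\varphi(m\zeta_je_j)$ and $\varphi$ is nondecreasing along rays, $E\varphi(\zeta)=\infty$ implies $\Gamma(\varphi)=\infty$. So assume $0<E\varphi(\zeta)<\infty$.

For $v>\varphi(0)$, let $\|\cdot\|_{(v)}$ be the gauge of $\{\varphi\le v\}$. It is a seminorm, and $\varphi(y)>v$ exactly when $\|y\|_{(v)}>1$. Let $q_v$ be the least $q\ge0$ with $P(\|\zeta\|_{(v)}>q)\le1/4$. Then $P(\|\zeta\|_{(v)}\ge q_v)\ge1/4$.

Call the level $v$ *missed* if $\max_l\|\zeta^l\|_{(v)}<q_v$. Each level is missed with probability at most $(3/4)^\nu\le\delta/2$. If $v$ is not missed, Lemma 3 gives

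$$P(\varphi(\zeta)>v)\le4\sum_{u\in\mathcal D}2^{-u/4}\Big[\mathbf 1\big\{\max_l\varphi(u\zeta^l)>v\big\}+P\big(\max_j\varphi(u\zeta_je_j)>v\big)\Big].$$

This inequality also holds trivially for $0\le v<\varphi(0)$, and we count those levels as not missed.

Thus the integral of $P(\varphi(\zeta)>v)$ over the levels not missed is at most $\Gamma(\varphi)/2$. Its integral over the missed levels has expectation at most $(\delta/2)E\varphi(\zeta)$. By Markov's inequality, the latter integral is at most $E\varphi(\zeta)/2$ with probability at least $1-\delta$. The two integrals sum to $E\varphi(\zeta)$, which proves the first claim.

For the second claim, bound the maximum over $l$ by the sum. Lévy's inequality, applied at each level, gives $E\max_j\varphi(u\zeta_je_j)\le2E\varphi(u\zeta)$. □

The theorem places no growth condition on $\varphi$, and its constants do not depend on $m$ or on the marginal distributions.

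### 5.2. Assessment with no known bound on the cost

**Corollary 1.** *Assume (A1) and (A3). Choose $p\in(2,\infty)$, $\alpha\le1/2$ and $\delta\le\alpha/7$. Compute $\hat L=\Gamma(\Lambda^p)^{1/p}$ from (9), independently of the observations and tilts. Run the TkP with $\hat L$ in place of $L$, $\alpha-\delta$ in place of $\alpha$, and the pair of Lemma 1(i), setting $U_n=\infty$ if $\hat L=\infty$. Then $P(\mu_{\hat x}\le U_n)\ge1-\alpha$ for all $n,k\ge2$.*

*Suppose in addition that $E\Lambda(u\zeta)^p<\infty$ for $u\in\mathcal D$, that the growth condition of Theorem 2(ii) holds, and that $\delta=\min\{\alpha/7,1/\log n\}$. Then $U_n=S_n(z_\alpha)+o_P(n^{-1/2})$.*

*Proof.* By Theorem 4, $\hat L\ge\|\Lambda(\tilde\xi)\|_p$ except with probability $\delta$. Conditioning on $\hat L$ and applying Theorem 1 gives the coverage.

Under the additional assumptions, Theorem 4 gives $E\hat L^p=O(\nu)$, so $\hat L=O_P(\log n)$. The proof of Theorem 2(ii) is unaffected by this extra logarithmic factor in $\gamma_j$ and $\varepsilon$. □

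For the recourse problems described after (A3), $\Lambda$ is polyhedral, so $\Lambda(y)\le\Lambda(0)+\|y\|$, where $\|\cdot\|$ is its recession seminorm. Theorem 4 then gives

$$E\hat L^p\le C_p\,\nu\,E\big(\Lambda(0)+\|\tilde\xi\|\big)^p,$$

with $C_p$ depending only on $p$. Finite $p$th moments of $\tilde\xi$ therefore suffice for the moment condition in the corollary.

The bound $\Gamma$ evaluates $f$ at scenarios that may lie far outside the support of $\tilde\xi$. Our last result shows that this is necessary.

**Proposition 1.** *Let $\tilde\xi$ be uniform on $\{-1,1\}^m$, $X=[0,1]$ and $\hat x=1$. Suppose a procedure has coverage at least $1-\alpha$ for every $f$ satisfying (A3). Suppose it accesses $f$ only through the functions $f(\cdot,y)$ at up to $N$ points with $|y|\le u\sqrt m$. If $N\le\frac12e^{m/(8u^2)}$, then on $f\equiv0$ it reports $U=\infty$ with probability at least $1-2\alpha$.*

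*Proof.* Let $\omega$ be uniform on $\{-1,1\}^m$, and let $f(x,y)=Bx_+(\omega\cdot y-m/2)_+$ with $B>0$. This function satisfies (A3), and $\mu_{\hat x}\ge Bm2^{-m-1}$.

By Hoeffding's inequality, each point used in the run on the zero function has $\omega\cdot y>m/2$ with probability at most $e^{-m/(8u^2)}$. So, for every value of the internal randomness, the two runs agree with probability at least $1/2$. Coverage then forces $P(U<Bm2^{-m-1})\le2\alpha$ on the zero function. Let $B\to\infty$. □

## 6. Conclusions

Under (A1)–(A2), two oppositely tilted copies of one sampled problem give a CI on the optimality gap with guaranteed coverage at every sample size $n\ge2$. With a unique optimum and polynomial growth, this CI agrees to first order with the single replication interval. In the black-box model of Section 4, the second problem reduces the price of the guarantee from order $n^{-1/2}$ to order $d/n$ when $d\ll\sqrt n$, and further problems improve only its dependence on $\alpha$. Under (A3), the required moment bound can itself be certified from function evaluations.

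The results have three limitations. Our constants are conservative and we report no computational tests, so the lower-order terms may dominate at practical sample sizes. The alternatives used in Theorem 3 are nonconvex, and we do not know whether the same rates hold for procedures required to cover only convex problems. Finally, a factor of order $k^2\log(1/\alpha)$ separates our upper and lower bounds.
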